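# Additive average Schwarz with sparse coarse spaces: a uniform condition number bound for multiscale problems in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive average Schwarz preconditioner for scalar elliptic problems in the plane, discretized by linear elements on a shape regular mesh with simply connected polygonal subdomains. We prove that every positive coefficient admits a sparse coarse space for which the condition number is bounded in terms of the shape regularity alone. At most eight coarse basis functions are nonzero at any node. The coarse matrix can be replaced by a spectrally equivalent one whose number of nonzeros is proportional to the number of nodes on the subdomain boundaries. Thus both the eigenvalue factor and the factor $H/h$ disappear from the bound of Marcinkowski and Rahman, while the coarse basis and matrix need the same order of storage as without enrichment. This space is obtained from Brouwer's fixed point theorem. An explicit construction in $L$ steps gives overlap $8L$ and condition number $O(n^{1/L})$, where $n$ is the largest number of nodes on a subdomain boundary.

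## 1 Introduction

In the additive average Schwarz method, Dirichlet problems are solved on non-overlapping subdomains, and the subdomains communicate only through the coarse space. A coarse function takes arbitrary values on the interface and is continued into each subdomain by its boundary average. This continuation is cheap to store and to apply, but it can have much more energy than the discrete harmonic one. We show that in two dimensions one can have both a cheap continuation and nearly minimal energy, whatever the coefficient is.

The method is due to Bjørstad, Dryja and Vainikko [3], who proved a condition number bound of order $H/h$ for coefficients that are constant in each subdomain. For general coefficients the bound depends on the contrast near the interface, cf. [4]. Marcinkowski and Rahman [18] added $M_k$ local eigenfunctions in the subdomain $\Omega_k$, in the spirit of [8, 20]. Their main theorem bounds the condition number by a multiple of
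$$\max_k\lambda^k_{M_k+1}\,\frac Hh, \tag{1}$$
where $\lambda^k_{M_k+1}$ is the largest eigenvalue left out.

Yu, Dryja and Sarkis [22] later introduced the non-overlapping spectral additive Schwarz (NOSAS) methods; see [5] for a recent extension. With $m_k$ eigenfunctions of the local Schur complement they obtain a bound of order $\max_k1/\sigma^k_{m_k+1}$, cf. (4) below, and no enrichment of the same dimension has a better local stability constant. These eigenfunctions are in general supported on the whole subdomain. Even for the Laplacian, a bounded condition number with the exact coarse solver requires of the order of $H/h$ of them per subdomain. The coarse space then needs the same order of storage as the full harmonic extension.

Our main result is that, for every choice of the $m_k$, the NOSAS bound is attained up to a constant by a partition of unity with overlap at most eight. It has $O(m_k+q_k)$ members in $\Omega_k$, where $q_k$ counts the components of the Dirichlet part of $\partial\Omega_k$. Taking $m_k$ maximal gives a condition number independent of the coefficient and of $H/h$, with no logarithmic factor in the bound or in the storage. This is an existence theorem. An explicit variant reaches the same condition number bound with logarithmic overlap. The constants we prove are large, and the results should be read as statements about orders of growth.

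For constant coefficients, spaces of this size come from meshes graded towards the boundary, cf. [12]. For arbitrary weighted graphs, Schur complements have sparse spectral approximations [2, 13, 17], but these results do not provide a coarse basis of bounded overlap.

Several ingredients of the proof are borrowed. The interpolation operator is a Whitney extension in a metric space, as in [14, 15]. Extension operators of similarly sparse structure in unweighted Sobolev spaces appear in [6]. Covers of planar metrics with bounded multiplicity, obtained by cutting annuli, are constructed in [7, 10]. The radii and centres below are adapted from Mettu and Plaxton [19], and localized Lipschitz test functions are used as in [11, 16]. The explicit variant uses matrix multiplicative weights [1]. The new step is to make the Whitney operator depend *continuously* on the metric, while keeping its overlap bounded and its rank of order $m_k+q_k$. A fixed point argument then turns a Lipschitz estimate into an energy estimate for all functions simultaneously.

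We write $x\lesssim y$, or $y\gtrsim x$, when $x\le Cy$ with $C$ depending only on the shape regularity of the mesh, unless another dependence is stated.

Sections 2 and 3 describe the discrete problem and the method. The coarse spaces are defined in Section 4 and analyzed in Section 5. Section 6 compares them with the spectral ones.

## 2 Discrete problems

Let $\Omega\subset\mathbb R^2$ be a polygonal domain with a conforming, shape regular triangulation $T_h$. Let $V^h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$. Given $f\in L^2(\Omega)$, the discrete solution $u_h^*\in V^h$ satisfies
$$a(u_h^*,v):=\int_\Omega\alpha\nabla u_h^*\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V^h.$$
The scalar coefficient $\alpha\in L^\infty(\Omega)$ is positive. Only its element means enter the form, so we let it have a constant value $\alpha_\tau>0$ on each triangle $\tau$. These values are arbitrary.

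The domain is divided into non-overlapping subdomains $\Omega_1,\dots,\Omega_N$ with interface $\Gamma=\bigcup_k\partial\Omega_k\setminus\partial\Omega$. We assume that each $\Omega_k$ is a union of triangles, is bounded by a simple closed polygon, and has an interior node. Let $n_k$ be the number of nodes on $\partial\Omega_k$, and $q_k$ the number of connected components of $\partial\Omega_k\cap\partial\Omega$. For a quasi-uniform mesh and subdomains of perimeter $O(H)$ we have $n_k=O(H/h)$, but neither assumption is used before Section 6.

Let $a_k$ and $V^h(\Omega_k)$ be the restrictions of $a$ and $V^h$ to $\Omega_k$. The subspace $V_0^h(\Omega_k)$ consists of the functions vanishing on $\partial\Omega_k$.

When one subdomain is fixed we often drop the index $k$. Let $X$ be the set of all nodes of $\overline\Omega_k$, and $B\subset X$ the set of nodes on $\partial\Omega_k$. We identify piecewise linear functions with functions on $X$. We write $v=v^\partial+v^\circ$, where $v^\partial$ vanishes on $X\setminus B$ and $v^\circ$ vanishes on $B$.

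For a mesh edge $e=xy$ of $\overline\Omega_k$, let $\alpha_e$ be the sum of $\alpha_\tau$ over the triangles of $\Omega_k$ containing $e$. Put
$$E(v)=\sum_{e=xy}\alpha_e\,(v(x)-v(y))^2,\qquad \|v\|_\mu^2=\sum_{b\in B}\mu_b\,v(b)^2,\qquad \mu_b=\sum_{e=bx,\ x\notin B}\alpha_e .$$
Then $\mu\ne0$. Comparing the forms triangle by triangle gives constants $0<\underline c\le\overline c$, depending only on the shape regularity, such that
$$\underline c\,E(v)\le a_k(v,v)\le\overline c\,E(v),\qquad \|v\|_\mu^2\le E(v^\partial). \tag{2}$$

## 3 Additive Schwarz method

The local space $V_k$ is $V_0^h(\Omega_k)$ extended by zero. Let $V_\Gamma$ be the span of the nodal basis functions of the nodes on $\Gamma$. We consider coarse spaces
$$V_0=V_\Gamma+\sum_{k=1}^NW_k,\qquad W_k\subset V_k. \tag{3}$$
Our $W_k$ always contains $1^\circ$, the function equal to one at the interior nodes of $\Omega_k$. Hence $V_0=I_0V^h+\sum_kW_k$, where $I_0$ is the classical averaging operator. This is the form of the coarse spaces in [18].

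With $P_k$ the $a$-orthogonal projection onto $V_k$, $k=0,\dots,N$, the preconditioned operator is
$$P=P_0+\sum_{k=1}^NP_k .$$
Given an inner product $\tilde a$ on $V_0$, define $\tilde P_0u\in V_0$ by $\tilde a(\tilde P_0u,v)=a(u,v)$ for all $v\in V_0$. Replacing $P_0$ by $\tilde P_0$ gives the operator $\tilde P$.

## 4 Coarse spaces and interpolation operators

We define two coarse spaces, of type FIX and of type ITER. Both are built subdomain by subdomain from the same family of averaging operators. Fix $\Omega_k$ and an integer $1\le m_k\le n_k$.

**The eigenvalue problem.** Let $\mathcal H_k\subset V^h(\Omega_k)$ be the space of discrete harmonic functions, that is, of functions $a_k$-orthogonal to $V_0^h(\Omega_k)$. The form $b_k(u,v)=a_k(u^\partial,v^\partial)$ is an inner product on $\mathcal H_k$. As in [22], let $\psi_j$ be a $b_k$-orthonormal basis of $\mathcal H_k$ with
$$a_k(\psi_j,v)=\sigma^k_j\,b_k(\psi_j,v)\quad\forall v\in\mathcal H_k,\qquad 0\le\sigma^k_1\le\sigma^k_2\le\dots\le1. \tag{4}$$
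Both sides vanish for $v\in V_0^h(\Omega_k)$, so (4) holds for all $v\in V^h(\Omega_k)$. Only $\sigma_1^k$ can be zero. For $j>\dim\mathcal H_k$ we put $\sigma_j^k=1$ and $\psi_j=0$. Define
$$\Lambda_k=\frac1{\sigma^k_{m_k+1}},\qquad K=\frac{\overline c}{\underline c}\,\Lambda_k,\qquad \bar m=m_k+q_k,\qquad \Pi u=\sum_{j\le m_k}b_k(u,\psi_j)\psi_j .$$
Note that $\Lambda_k=1$ if $m_k=n_k$. The eigenfunctions are not added to the coarse space. They serve to choose a metric.

**Lengths and radii.** Edge lengths $\ell=(\ell_e)$ are *admissible* if $\ell_e\ge0$, $\sum_e\alpha_e\ell_e^2\le1$, and $\ell_e=0$ for $e\subset\partial\Omega$. Let $d$ be the shortest path pseudometric on $X$ for such lengths. Lipschitz constants refer to $d$, and the support of a function is the set of nodes where it is nonzero.

For $x\in X$, let $r(x)>0$ be the unique number for which
$$T_x=(r(x)-d(x,\cdot))_+\quad\text{satisfies}\quad\|T_x\|_\mu^2=K/\bar m. \tag{5}$$
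If all the numbers $d(x,b)$ change by at most $\delta$, then so does $r(x)$. Hence $r$ is 1-Lipschitz and depends continuously on $\ell$. Also $d(x,B)<r(x)$.

**Cells.** Order $B$ along $\partial\Omega_k$, starting from a fixed node $o$. For $t>0$ and $i\in\mathbb Z$ put
$$\beta_i(x)=\operatorname{dist}\big(d(o,x),[3it,3(i+1)t]\big),\qquad g_i(b,c)=d(b,c)-\beta_i(b)-\beta_i(c)-10t .$$
For $b\in B$ let
$$\eta_i(b)=\max\sum_\nu g_i(b_\nu,c_\nu),$$
where the maximum is over all chains $b_1<c_1\le b_2<c_2\le\dots\le b$ in $B$, including the empty chain. Thus $\beta_i$ measures how far a node is from an annulus around $o$, and $\eta_i$ is a coordinate along that annulus. For $j\in\mathbb Z$ define
$$\varepsilon_{ij}(b)=\beta_i(b)+\operatorname{dist}\big(\eta_i(b),[8jt,8(j+1)t]\big),\qquad \Delta^t_{ij}(x)=\min_{b\in B}\{d(x,b)+\varepsilon_{ij}(b)\}.$$
Each $\Delta^t_{ij}$ is 1-Lipschitz and depends continuously on $\ell$.

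A *cell* is a triple $Q=(s,i,j)$ with $i,j\in\mathbb Z$ and *scale* $s\in2^{\mathbb Z}$. We write $\Delta_Q=\Delta^{8s}_{ij}$ and set
$$\zeta_s=\big(\min\{s-r,\ r-s/4\}\big)_+,\qquad \varphi_Q=\min\{(2s-\Delta_Q)_+,\ \zeta_s\},\qquad \chi_Q=\frac{\varphi_Q}{\sum_{Q'}\varphi_{Q'}} .$$
The cell is *active* if $\varphi_Q\ne0$.

**Averages.** For $b\in B$ and an active cell $Q$ of scale $s$, put
$$\omega(b)=\Big(\min_{c\in B}\{8r(c)+d(b,c)\}-4r(b)\Big)_+,\qquad \gamma_Q(b)=\omega(b)\min\Big\{1,\Big(34-\frac{\Delta_Q(b)+r(b)}s\Big)_+\Big\}.$$
The weight $\omega$ discards nodes that are close to a node of much smaller radius. The boundary averages and the interpolation operator are
$$A_Qv=\frac{\sum_{b\in B}\gamma_Q(b)v(b)}{\sum_{b\in B}\gamma_Q(b)},\qquad J_\ell v=\sum_{Q\text{ active}}(A_Qv)\,\chi_Q . \tag{6}$$
Lemma 4 shows that all denominators are positive. The operator $J_\ell$ reproduces constants. For $\ell=0$ it is the arithmetic mean over $B$, as in the classical method.

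Different cells may have the same functional $A_Q$. For each distinct functional $A$ let $\chi_A=\sum_{Q:A_Q=A}\chi_Q$, and define
$$W(\ell)=\operatorname{span}\{\chi_A^\circ\}_A .$$
This space contains $(J_\ell v)^\circ$ for every $v$, and in particular it contains $1^\circ$.

**The choice of lengths.** Let $U=\operatorname{span}\{\psi_j:j\le m_k\}$. Choose $u_1,\dots,u_p\in U$, $p\le m_k$, which form an $E$-orthonormal basis of $U$ modulo constants. If $p=0$, take $W_k=W(0)$ for both types.

Otherwise let $\mathbf u=(u_1,\dots,u_p)^T$, and let $\mathcal D$ be the set of symmetric positive semidefinite $p\times p$ matrices of trace one. For $\rho\in\mathcal D$ put
$$\ell_{xy}(\rho)=\big|\rho^{1/2}(\mathbf u(x)-\mathbf u(y))\big| .$$
These lengths are admissible, because $\sum_e\alpha_e\ell_e^2=\operatorname{tr}\rho=1$ and $\mathbf u$ vanishes on $\partial\Omega$. Define a symmetric matrix $G(\rho)\succeq I$ by
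$$\xi^TG(\rho)\xi=E(v)+E(J_{\ell(\rho)}v)+K^{-1}\|v-J_{\ell(\rho)}v\|_\mu^2,\qquad v=\xi^T\mathbf u,\quad\xi\in\mathbb R^p . \tag{7}$$
The two types are as follows.

- **FIX.** Set $L=1$, and take $\rho_1\in\mathcal D$ with $\lambda_{\max}(G(\rho_1))=\operatorname{tr}(\rho_1G(\rho_1))$. Such a matrix exists by Lemma 9.
- **ITER.** Given an integer $L\ge1$, let $\Theta=C_*p^{1/L}$, with the absolute constant $C_*$ of Lemma 8. Compute successively
$$Y_l=\exp\Big(-\Theta\sum_{i<l}G(\rho_i)^{-1}\Big),\qquad\rho_l=\frac{Y_l}{\operatorname{tr}Y_l},\qquad l=1,\dots,L. \tag{8}$$

In both cases the coarse space is (3) with $W_k=\sum_{l=1}^LW(\ell(\rho_l))$.

## 5 Condition number bound

**Theorem 1.** *Let the mesh and the subdomains be as in Section 2, let $\alpha>0$ be arbitrary, and let $1\le m_k\le n_k$. Put $\theta_k=1$ for type FIX, where $L=1$, and $\theta_k=m_k^{1/L}$ for type ITER.*

*(i) For all $u\in V^h$,*
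$$\Big(\max_k\theta_k\Lambda_k\Big)^{-1}a(u,u)\lesssim a(Pu,u)\le2\,a(u,u).$$

*(ii) Each $W_k$ has a basis of at most $246L(m_k+q_k)$ nonnegative functions, of which at most $8L$ are nonzero at any node.*

*(iii) There is an inner product $\tilde a$ on $V_0$, with $a(v,v)\le\tilde a(v,v)\le9a(v,v)$, whose matrix in these bases and the nodal basis of $V_\Gamma$ has $\lesssim L^3\sum_kn_k$ nonzero entries. The bounds in (i) also hold for $\tilde P$.*

*In particular, if $m_k=n_k$ for all $k$, then the condition numbers of $P$ and $\tilde P$ are $\lesssim1$ for type FIX and $\lesssim\max_kn_k^{1/L}$ for type ITER.*

**Proof.** The spaces $V_1,\dots,V_N$ are mutually $a$-orthogonal. So $P$ is a sum of two orthogonal projections, which gives the upper bound. The lower bound follows from the stable splitting in Lemma 10 and the standard identity, cf. [21, Chapter 2],
$$a(P^{-1}u,u)=\min\Big\{\sum_{k=0}^Na(v_k,v_k):\ u=\sum_{k=0}^Nv_k,\ v_k\in V_k\Big\}. \tag{9}$$
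For (ii), select a basis among the functions $\chi_A^\circ$ spanning $W_k$, and apply Lemmas 4(a) and 5. The form $\tilde a$ is constructed in Lemma 6. Since $a(\tilde P_0u,u)=\sup_{0\ne v\in V_0}a(u,v)^2/\tilde a(v,v)$, this quantity lies between $a(P_0u,u)/9$ and $a(P_0u,u)$. This completes (iii). $\square$

In Lemmas 1–5 and 7, the subdomain is fixed and $\ell$ is any admissible family of lengths.

### Spectral estimates

The first lemma is the usual estimate for a spectral projection.

**Lemma 1.** *For $u\in V^h(\Omega_k)$, the functions $\Pi u$ and $u-\Pi u$ are $a_k$-orthogonal. If $\Pi u=0$, then $\|u\|_\mu^2\le KE(u)$.*

**Proof.** For $j\le m_k$ we have $b_k(\psi_j,u-\Pi u)=0$, and (4) gives the orthogonality. Suppose $\Pi u=0$, and let $\hat u\in\mathcal H_k$ have the boundary values of $u$. Then $\hat u$ is a combination of the $\psi_j$ with $j>m_k$, so
$$b_k(u,u)=b_k(\hat u,\hat u)\le\Lambda_k\,a_k(\hat u,\hat u)\le\Lambda_k\,a_k(u,u).$$
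Now apply (2). $\square$

**Lemma 2.** *Let $(v_i)$ be a finite family of 1-Lipschitz functions with $\|v_i\|_\mu^2\le K/\bar m$, at most $\nu$ of which are nonzero at any node. Then $\sum_i\|v_i\|_\mu^2\le3\nu K$.*

**Proof.** Let $\mathcal V$ be the space of functions on $X$ that are constant on each component of $\partial\Omega_k\cap\partial\Omega$. It contains every $v_i$, because $\ell$ vanishes on $\partial\Omega$. The subspace $\mathcal V_1=\{v\in V^h(\Omega_k):\Pi v=0\}$ has codimension at most $\bar m$ in $\mathcal V$. By Lemma 1 it contains no nonzero constant, so $E$ is positive definite on it.

Let $\mathcal V_2$ be its $E$-orthogonal complement in $\mathcal V$. Then $\mathcal V=\mathcal V_1\oplus\mathcal V_2$ and $\dim\mathcal V_2\le\bar m$. Lemma 1 gives $\operatorname{dist}_\mu(v,\mathcal V_2)^2\le KE(v)$ for $v\in\mathcal V$. At most $2\nu$ of the $v_i$ vary along a given edge, so
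$$\sum_i\operatorname{dist}_\mu(v_i,\mathcal V_2)^2\le2\nu K\sum_e\alpha_e\ell_e^2\le2\nu K .$$
If $\|\phi\|_\mu=1$, the Cauchy–Schwarz inequality on each support gives
$$\sum_i(\phi,v_i)_\mu^2\le\frac K{\bar m}\sum_i\|\phi\,1_{\operatorname{supp}v_i}\|_\mu^2\le\frac{\nu K}{\bar m}.$$
Sum this over an orthonormal basis of the image of $\mathcal V_2$ in $L^2(\mu)$. The squared norms of the projections of the $v_i$ onto that image then add up to at most $\nu K$. Adding the two bounds proves the lemma. $\square$

### Properties of the cells

The next lemma is where the planarity of the mesh is used.

**Lemma 3.** *Let $t>0$.*

*(a) For each $b\in B$ there is a pair $(i,j)$ with $\Delta^t_{ij}(b)=0$.*

*(b) For each $x\in X$ there are at most four pairs $(i,j)$ with $\Delta^t_{ij}(x)\le t$.*

*(c) For all $x,y\in X$ and all $i,j$, we have $d(x,y)\le18t+\Delta^t_{ij}(x)+\Delta^t_{ij}(y)$.*

**Proof.** We measure lengths in units of $t$, so that $t=1$. For (a), choose $i$ with $\beta_i(b)=0$, and then $j$ with $\eta_i(b)\in[8j,8j+8]$.

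For (c), let $b$ and $c$ attain the minima defining $\Delta_{ij}(x)$ and $\Delta_{ij}(y)$. By symmetry assume $b\le c$. Then $\eta_i(c)\ge\eta_i(b)+g_i(b,c)$. This is trivial for $b=c$, and otherwise follows by appending $(b,c)$ to an optimal chain for $b$. Hence
$$d(b,c)\le\eta_i(c)-\eta_i(b)+\beta_i(b)+\beta_i(c)+10\le18+\varepsilon_{ij}(b)+\varepsilon_{ij}(c),$$
and the triangle inequality gives (c).

For (b), note that $\beta_i(x)\le\Delta_{ij}(x)$, and that $\beta_i(x)\le1$ for at most two values of $i$. Fix one of them and omit it from the notation. Suppose that $\Delta_j(x)\le1$ and $\Delta_{j'}(x)\le1$, with the two minima attained at nodes $b\le c$. Then
$$d(b,c)+\beta(b)+\beta(c)\le2 .$$
Let $y\in B$ with $b\le y\le c$. By the Jordan curve theorem, a shortest path from $o$ to $y$ and a shortest path from $b$ to $c$ have a common node. Exchanging their tails gives
$$d(o,c)+d(b,y)\le d(o,y)+d(b,c).$$
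Since $d(o,y)-d(o,c)\le3+\beta(y)+\beta(c)$, we obtain
$$d(b,y)-\beta(y)+\beta(b)\le5\qquad\text{for }b\le y\le c. \tag{10}$$

Consider an optimal chain for $\eta(c)$. A pair $(b',c')$ in it with $b'\ge b$ satisfies, by (10),
$$g(b',c')\le\big(d(b,b')-\beta(b')\big)+\big(d(b,c')-\beta(c')\big)-10\le0 .$$
At most one pair has $b'<b<c'$, and for it (10) gives $g(b',c')\le g(b',b)+5$. Delete the pairs of the first kind, and replace the pair of the second kind by $(b',b)$. The result is a chain for $b$. As $\eta$ is nondecreasing, this shows $0\le\eta(c)-\eta(b)\le5$.

The intervals $[8j,8j+8]$ and $[8j',8j'+8]$ are therefore at distance at most $1+5+1<8$. So $|j-j'|\le1$, and each $i$ admits at most two values of $j$. $\square$

The functions $\zeta_s$ are 1-Lipschitz, and $\zeta_s(x)>0$ exactly when $s/4<r(x)<s$. This holds for at most two scales. Moreover,
$$\zeta_s(x)\ge r(x)/4\quad\text{for the scale }s\in[\tfrac32r(x),3r(x)). \tag{11}$$

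**Lemma 4.** *(a) At each node $x$, at most eight $\varphi_Q$ are nonzero, and $\sum_Q\varphi_Q(x)\ge r(x)/4$. For all $x,y\in X$,*
$$\sum_Q|\chi_Q(x)-\chi_Q(y)|\le\min\{2,\ 128\,d(x,y)/r(x)\}.$$

*(b) Let $Q$ have scale $s$, and let $\varphi_Q(x)>0$. Then $\gamma_Q\neq0$, and for $b\in B$,*
$$\gamma_Q(b)=\omega(b)\ \text{ if }\ d(x,b)+r(b)\le31s,\qquad\gamma_Q(b)=0\ \text{ if }\ d(x,b)+r(b)\ge180s .$$

**Proof.** (a) At most two scales occur at $x$, and Lemma 3(b) allows four cells for each. Take $s$ as in (11), a node $b\in B$ with $d(x,b)<r(x)$, and a cell $Q$ of scale $s$ with $\Delta_Q(b)=0$. Then $2s-\Delta_Q(x)\ge2r(x)$, so $\varphi_Q(x)\ge r(x)/4$.

The $\varphi_Q$ are 1-Lipschitz, and at most sixteen are nonzero at $x$ or $y$. Thus
$$\sum_Q|\chi_Q(x)-\chi_Q(y)|\le\frac{2\sum_Q|\varphi_Q(x)-\varphi_Q(y)|}{\sum_Q\varphi_Q(x)}\le\frac{128\,d(x,y)}{r(x)} .$$
The bound 2 holds because the $\chi_Q$ form a partition of unity.

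(b) We have $\Delta_Q(x)<2s$ and $r(x)<s$. If $d(x,b)+r(b)\le31s$, then $\Delta_Q(b)+r(b)\le33s$, so $\gamma_Q(b)=\omega(b)$. If $\gamma_Q(b)>0$, then $\Delta_Q(b)+r(b)<34s$, and Lemma 3(c) with $t=8s$ gives $d(x,b)+r(b)<(144+2+34)s$.

Finally, let $b$ minimize $8r(b)+d(x,b)$ over $B$. A boundary node nearest to $x$ has distance less than $r(x)$ and radius less than $2r(x)$. So the minimum is less than $17s$, and $\gamma_Q(b)=\omega(b)$. By minimality, every $c\in B$ satisfies
$$8r(c)+d(b,c)\ge8r(c)+d(x,c)-d(x,b)\ge8r(b).$$
Hence $\omega(b)=4r(b)>0$. $\square$

### The size of the coarse problem

The number of scales that occur depends on the coefficient. The number of distinct averages can nevertheless be bounded independently of it.

**Lemma 5.** *There are at most $246\,\bar m$ distinct functionals $A_Q$.*

**Proof.** *Centres.* Go through $B$ in order of increasing radius. Accept $b$ as a centre if $d(b,z)\ge r(b)+r(z)$ for all centres $z$ accepted before. Let $Z$ be the set of centres. The functions $T_z$, $z\in Z$, have disjoint supports, so (5) and Lemma 2 give $|Z|\le3\bar m$. For each $b\in B$ we can fix a centre $z(b)$ with
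$$r(z(b))\le r(b),\qquad d(b,z(b))\le2r(b).$$
Taking $c=z(b)$ in the definition of $\omega$ shows that
$$\omega(b)>0\quad\Longrightarrow\quad r(b)<4r(z(b)). \tag{12}$$

*Nets.* For $s\in2^{\mathbb Z}$ choose a maximal set $Z_s\subset Z$ with mutual distances greater than $s$, in such a way that $Z_{2s}\subset Z_s$. This is done by starting from a single point for large $s$ and adding points as $s$ decreases. Every centre is within distance $s$ of $Z_s$, and $Z_s=Z$ for small $s$.

Call a pair $(s,z)$ with $z\in Z_s$ *crowded* if another point of $Z_s$ lies within distance $512s$ of $z$. If also $z\in Z_{1024s}$, that other point lies in $Z_s\setminus Z_{1024s}$, and it cannot serve two different points of $Z_{1024s}$. So the total number of crowded pairs is at most
$$\sum_s2\,(|Z_s|-|Z_{1024s}|)=20\,(|Z|-1).$$

*Assigning cells to pairs.* Let $Q$ be an active cell of scale $s$, and pick $x$ with $\varphi_Q(x)>0$. A nearest boundary node $b_0$ has $d(x,b_0)<s$ and $r(b_0)<2s$. Hence $z_0=z(b_0)$ has $d(x,z_0)<5s$ and $r(z_0)<2s$. Choose $z_Q\in Z_s$ with $d(z_0,z_Q)\le s$. Then
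$$d(x,z_Q)<6s,\qquad\Delta_Q(z_Q)<8s .$$
By Lemma 3(b), at most four cells are assigned to the same pair $(s,z_Q)$. So at most $80|Z|$ cells are assigned to crowded pairs.

*The remaining cells.* Suppose $(s,z_Q)$ is not crowded, and let $S_Q=\{z\in Z:d(z,z_Q)\le s\}$. A centre within $511s$ of $z_Q$ is within $s$ of a point of $Z_s$, which must be $z_Q$. Thus
$$z\in Z,\quad d(z,z_Q)\le511s\quad\Longrightarrow\quad z\in S_Q. \tag{13}$$
All points of $S_Q$ have radius at most $2s$. This is known for $z_0\in S_Q$, and any other $z\in S_Q$ has $r(z)\le d(z,z_0)\le2s$.

Let $\omega(b)>0$. If $z(b)\in S_Q$, then $r(b)<8s$ by (12), and
$$d(x,b)+r(b)\le6s+s+3r(b)\le31s .$$
So $\gamma_Q(b)=\omega(b)$ by Lemma 4(b). Conversely, if $\gamma_Q(b)>0$, the same lemma gives
$$d(z_Q,z(b))\le6s+d(x,b)+2r(b)\le366s,$$
and $z(b)\in S_Q$ by (13). Therefore $\gamma_Q(b)=\omega(b)\,1_{\{z(b)\in S_Q\}}$ for all $b\in B$, and $A_Q$ is determined by the set $S_Q$.

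Suppose two such sets $S_Q$ and $S_{Q'}$ meet, with scales $s'\le s$. Then $S_{Q'}$ lies within $3s$ of $z_Q$, so $S_{Q'}\subset S_Q$ by (13). A family of nonempty subsets of $Z$, any two of which are nested or disjoint, has fewer than $2|Z|$ members. In total there are at most $82|Z|\le246\,\bar m$ functionals. $\square$

**Lemma 6.** *There is a form $\tilde a$ with the spectral bounds and the number of nonzeros stated in Theorem 1(iii).*

**Proof.** We use the theorem of Batson, Spielman and Srivastava [2, Theorem 3.1], with their parameter $d=4$, in the following form. Given finitely many linear functionals $f_i$ on a space of dimension $D$, there are weights $t_i\ge0$, at most $4D$ of them nonzero, such that
$$\sum_if_i(w)^2\le\sum_it_if_i(w)^2\le9\sum_if_i(w)^2\qquad\text{for all }w .$$
On the triangles $\tau$ of $\Omega_k$ with no vertex on $\partial\Omega_k$, a function of $V_0$ coincides with its component in $W_k$. Apply the theorem on $W_k$ to the two components of $(\alpha_\tau|\tau|)^{1/2}\nabla w|_\tau$, for all these triangles. Define $\tilde a$ by using the reweighted terms there, and the exact terms on the triangles touching $\partial\Omega_k$. Then $a\le\tilde a\le9a$ on $V_0$.

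Since $m_k+q_k\le2n_k$, Lemma 5 shows that $\lesssim Ln_k$ triangles of $\Omega_k$ contribute to $\tilde a$. By Lemma 4(a), at most $24L$ basis functions are nonzero on each of them. This gives $\lesssim L^3n_k$ entries. $\square$

### Estimates of the interpolation operator

**Lemma 7.** $\|r\|_\mu^2\le24\cdot256^2\,K$.

**Proof.** For each $s\in2^{\mathbb Z}$ put $t=s/256$ and
$$v_{sij}=\min\{(t-\Delta^t_{ij})_+,\ \zeta_s\}.$$
These functions are 1-Lipschitz, and by Lemma 3(b) at most eight are nonzero at any node. If $x$ and $y$ lie in the support of $v_{sij}$, Lemma 3(c) gives $d(x,y)\le20t<s/8<r(x)/2$. Hence $v_{sij}(y)\le t<r(x)/2\le T_x(y)$, and $\|v_{sij}\|_\mu^2\le K/\bar m$ by (5). Lemma 2 now yields $\sum\|v_{sij}\|_\mu^2\le24K$. On the other hand, by (11) and Lemma 3(a), each $b\in B$ has $v_{sij}(b)\ge r(b)/256$ for some $(s,i,j)$. $\square$

**Lemma 8.** *The map $\rho\mapsto G(\rho)$ is continuous on $\mathcal D$, and $\operatorname{tr}(\rho\,G(\rho))\le C_*:=10^{12}$ for all $\rho\in\mathcal D$.*

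**Proof.** The admissible lengths form a compact set. On it, $r$ is bounded above and away from zero, and $d$ and all the $\eta_i$ are uniformly bounded. So only finitely many cells are ever active. The numbers $\chi_Q(x)$ and $\gamma_Q(b)$ are continuous in $\ell$.

Consider the term $(A_Qv)\chi_Q(x)$ of (6), taken to be zero when $Q$ is not active. It is continuous at lengths where $\chi_Q(x)>0$, since $\gamma_Q\ne0$ there. It is continuous at lengths where $\chi_Q(x)=0$, since $|A_Qv|\le\max|v|$. Hence $J_\ell$ is continuous in $\ell$, and $G$ is continuous in $\rho$.

Now fix $\rho$. Write $\ell=\ell(\rho)$ and $F=\rho^{1/2}\mathbf u$, and let $J=J_\ell$ act componentwise. Summing (7) over the components of $F$ gives
$$\operatorname{tr}(\rho\,G(\rho))=1+\sum_{e=xy}\alpha_e|JF(x)-JF(y)|^2+K^{-1}\sum_{b\in B}\mu_b|F(b)-JF(b)|^2 . \tag{14}$$
By the definition of $\ell$, the map $F:X\to\mathbb R^p$ is 1-Lipschitz. If $\chi_Q(x)>0$, Lemma 4(b) gives
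$$|A_QF-F(x)|\le180s\le720\,r(x).$$
In particular $|JF(x)-F(x)|\le720\,r(x)$.

Let $xy$ be an edge, labelled so that $r(y)\le r(x)$. Then
$$JF(x)-JF(y)=\sum_Q\big(\chi_Q(x)-\chi_Q(y)\big)\big(A_QF-F(x)\big).$$
In each nonzero term, $|A_QF-F(x)|\le720\,r(x)+d(x,y)$. The two bounds in Lemma 4(a) give
$$|JF(x)-JF(y)|\le(720\cdot128+2)\,d(x,y)\le10^5\,\ell_{xy}.$$
By Lemma 7, the right side of (14) is at most $1+10^{10}+720^2\cdot24\cdot256^2<10^{12}$. $\square$

Lemma 8 controls only a weighted mean of the eigenvalues of $G(\rho)$. The two choices of lengths in Section 4 turn this into a bound for every function in $U$.

**Lemma 9.** *The matrix $\rho_1$ required for type FIX exists. For both types and every $v\in U$, there is a function $w$ on $X$ with $w^\circ\in W_k$ and*
$$E(w)+K^{-1}\|v-w\|_\mu^2\le C_*\theta_k\,E(v).$$

**Proof.** The same constant may be added to $v$ and $w$, since $1^\circ\in W_k$. So we may assume $p\ge1$ and $v=\xi^T\mathbf u$, in which case $E(v)=|\xi|^2$.

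*Type FIX.* We use the classical existence argument for variational inequalities, cf. [9]. The set $\mathcal D$ is compact and convex. Let $\pi_{\mathcal D}$ be the nearest point projection onto it in the Frobenius norm. By Lemma 8, the map $\rho\mapsto\pi_{\mathcal D}(\rho+G(\rho))$ is continuous, so by Brouwer's theorem it has a fixed point $\rho_1$. The characterization of the projection gives
$$\operatorname{tr}\big((\rho-\rho_1)G(\rho_1)\big)\le0\qquad\forall\rho\in\mathcal D .$$
Maximizing over $\rho$ yields $\lambda_{\max}(G(\rho_1))=\operatorname{tr}(\rho_1G(\rho_1))$. For any $\rho_1$ with this property, Lemma 8 gives $G(\rho_1)\preceq C_*I$. By (7) we can take $w=J_{\ell(\rho_1)}v$.

*Type ITER.* Write $G_l=G(\rho_l)$ and $\Sigma=\sum_{l\le L}G_l^{-1}$, and define $Y_{L+1}$ by the formula in (8). We use the Golden–Thompson inequality, $\operatorname{tr}\mathrm e^{M+M'}\le\operatorname{tr}(\mathrm e^M\mathrm e^{M'})$ for symmetric $M$ and $M'$, and the bound $\mathrm e^{-x}\le1/(\mathrm ex)$ for $x>0$. With Lemma 8 they give
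$$\operatorname{tr}Y_{l+1}\le\operatorname{tr}\big(Y_l\,\mathrm e^{-\Theta G_l^{-1}}\big)\le\frac{\operatorname{tr}(Y_lG_l)}{\mathrm e\,\Theta}\le\frac{\operatorname{tr}Y_l}{\mathrm e\,p^{1/L}} .$$
As $\operatorname{tr}Y_1=p$, we get $\operatorname{tr}\mathrm e^{-\Theta\Sigma}\le\mathrm e^{-L}$. Hence $\Sigma\succeq(L/\Theta)I$.

The vectors $\xi_l=G_l^{-1}\Sigma^{-1}\xi$ add up to $\xi$. Put $w=\sum_lJ_{\ell(\rho_l)}(\xi_l^T\mathbf u)$. The Cauchy–Schwarz inequality and (7) give
$$E(w)+K^{-1}\|v-w\|_\mu^2\le L\sum_l\xi_l^TG_l\xi_l=L\,\xi^T\Sigma^{-1}\xi\le\Theta|\xi|^2,$$
and $\Theta\le C_*m_k^{1/L}$. $\square$

**Lemma 10 (Stable splitting).** *Every $u\in V^h$ can be written as $u=\sum_{k=0}^Nv_k$, with $v_k\in V_k$ and*
$$\sum_{k=0}^Na(v_k,v_k)\lesssim\Big(\max_k\theta_k\Lambda_k\Big)\,a(u,u).$$

**Proof.** On $\Omega_k$, let $w$ be the function given by Lemma 9 for $v=\Pi u$, and set $v_0=u^\partial+w^\circ$. This defines $v_0\in V_0$, with $v_0=u$ on $\Gamma$.

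On an edge with both ends in $B$, the difference of $v_0$ is that of $u$. On an edge with no end in $B$, it is that of $w$. On an edge $bx$ with $b\in B$ and $x\notin B$, it is $(u(b)-w(b))+(w(b)-w(x))$. Therefore
$$E(v_0)\le E(u)+2E(w)+4\|u-\Pi u\|_\mu^2+4\|\Pi u-w\|_\mu^2 .$$
By Lemma 1 and (2), we have $E(\Pi u)+E(u-\Pi u)\lesssim E(u)$ and $\|u-\Pi u\|_\mu^2\le KE(u-\Pi u)$. Together with Lemma 9 and $1\le K\lesssim\Lambda_k$, this gives
$$a_k(v_0,v_0)\lesssim\theta_k\Lambda_k\,a_k(u,u).$$
The function $v_k=(u-v_0)|_{\Omega_k}$, extended by zero, belongs to $V_k$ and satisfies the same bound by the triangle inequality. Summing over $k$ proves the lemma. $\square$

## 6 Comparison with spectral coarse spaces

We first recall why $\Lambda_k$ is the best local constant for an enrichment of dimension $m_k$, cf. [22]. Let $W\subset V_k$ have dimension at most $m_k$, and suppose that for some $C\ge1$,
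$$\min_{w\in W}a_k(u^\partial+w,u^\partial+w)\le C\,a_k(u,u)\qquad\forall u\in V^h(\Omega_k).$$
If $m_k\ge\dim\mathcal H_k$, then $\Lambda_k=1\le C$. Otherwise choose $u\ne0$ in the span of $\psi_1,\dots,\psi_{m_k+1}$ such that $u^\partial$ is $a_k$-orthogonal to $W$. The minimum then equals $b_k(u,u)\ge\Lambda_ka_k(u,u)$, so again $\Lambda_k\le C$.

Hence type FIX attains, up to a constant, every bound obtained from such local estimates. This covers both coarse spaces of [18], with $m_k=\min\{M_k+1,n_k\}$. One can also improve (1) explicitly while keeping the order of the number of added functions.

**Corollary 1.** *Assume in addition that the mesh is quasi-uniform, and that the subdomains have diameter of order $H$ and are uniformly Lipschitz after scaling. Let $\lambda_1^k\ge\lambda_2^k\ge\dots\ge1$ be the eigenvalues of type SUBD in [18], that is, those of $a_k$ relative to $\underline\alpha_k|\cdot|_{H^1(\Omega_k)}^2$ on $V_k$, where $\underline\alpha_k=\min_{\Omega_k}\alpha$. Let $0\le M_k<\dim V_k$. Then type FIX with $m_k=\min\{2M_k+1,n_k\}$ satisfies*
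$$\kappa(P)\lesssim\max_k\lambda^k_{M_k+1}\Big(1+\frac H{h(M_k+1)}\Big),$$
*where the constant also depends on the quasi-uniformity and on the Lipschitz character of the subdomains.*

**Proof.** Put $R=H/(h(M_k+1))$, and cut $\partial\Omega_k$ into $M_k+1$ arcs of equal length. Let $u\in\mathcal H_k$ have mean zero on each arc, and let $u^\circ$ be $a_k$-orthogonal to the first $M_k$ eigenfunctions of type SUBD. These are $2M_k+1$ linear conditions. The $H^{1/2}$ Poincaré inequality on the arcs and the trace theorem give
$$|u^\partial|_{H^1(\Omega_k)}^2\lesssim h^{-1}\|u\|_{L^2(\partial\Omega_k)}^2\lesssim R\,|u|_{H^{1/2}(\partial\Omega_k)}^2\lesssim R\,|u|_{H^1(\Omega_k)}^2 .$$
Consequently
$$a_k(u^\circ,u^\circ)\le\lambda_{M_k+1}^k\,\underline\alpha_k|u^\circ|_{H^1(\Omega_k)}^2\lesssim\lambda_{M_k+1}^k(1+R)\,a_k(u,u).$$
Since $u^\partial=u-u^\circ$, the same bound holds for $b_k(u,u)$. If $2M_k+1<\dim\mathcal H_k$, the min–max principle gives $\Lambda_k\lesssim\lambda_{M_k+1}^k(1+R)$. Otherwise $\Lambda_k=1$. Now apply Theorem 1. $\square$

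The number of functions used for the uniform bound in Theorem 1 cannot be reduced in order, even for the Laplacian.

**Proposition 1.** *Let $\alpha=1$, and let a square with a uniform mesh be divided into square subdomains of side $H$. Let $\Omega_k$ be a subdomain not touching $\partial\Omega$. For any subspace $V_0\subset V^h$ with $V_0+\sum_jV_j=V^h$, let $m$ be the dimension of $W=\{(v|_{\Omega_k})^\circ:v\in V_0\}$. Then $\kappa(P)\gtrsim H/(h(m+1))$.*

**Proof.** Put $\delta=H/(8(m+1))$. We may assume $\delta\ge4h$. Cut one side of $\Omega_k$ into $m+1$ equal pieces. At the midpoint of each piece, place the nodal interpolant of a cone of height one and radius $\delta$. No triangle carries two of these functions. Each has $a(v,v)\lesssim1$ and $b_k(v,v)\gtrsim\delta/h$.

Some nonzero combination $u$ of them has $u^\partial$ orthogonal to $W$ with respect to $a_k$. In every splitting of $u$, the coarse part has the form $u^\partial+w$ on $\Omega_k$, with $w\in W$. Its energy is therefore at least $b_k(u,u)\gtrsim(\delta/h)\,a(u,u)$. The claim follows from (9) and $\lambda_{\max}(P)\ge1$. $\square$

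The table lists orders of magnitude per subdomain in the setting of Corollary 1, with $n=H/h$. Eigenfunctions are counted as full vectors, and low rank terms are stored in factored form. The last three rows use the coarse matrix of Theorem 1(iii).

| Coarse space | Condition number bound | Entries of the coarse basis | Entries of the coarse matrix |
|---|---|---|---|
| No enrichment [3, 4] | depends on the contrast and on $n$ | $n^2$ | $n$ |
| $M$ eigenfunctions [18] | $\lambda_{M+1}\,n$ | $(M+1)n^2$ | $(M+1)n$ |
| NOSAS, $m$ eigenfunctions [22] | $1/\sigma_{m+1}$ | $mn^2$ | $mn$ |
| NOSAS, all eigenfunctions | $1$ | $n^3$ | $n^2$ |
| FIX, any $m$ | $1/\sigma_{m+1}$ | $n^2$ | $n$ |
| FIX, $m=n_k$ | $1$ | $n^2$ | $n$ |
| ITER, $m=n_k$ | $n^{1/L}$ | $Ln^2$ | $L^3n$ |

For any fixed $\epsilon>0$, type ITER thus gives the bound $O((H/h)^\epsilon)$ explicitly, with the order of storage of the method without enrichment. With $L=\lceil\log\max_kn_k\rceil$ it gives a uniform bound.

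For type FIX, a candidate $\rho$ can be tested by computing $\lambda_{\max}(G(\rho))$, but we have no polynomial time algorithm for finding the fixed point. The counts in the table do not include the setup or the factorization of the coarse matrix, and we have not tested the method numerically.
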